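\documentclass[1p,nopreprintline]{elsarticle}
\usepackage{amsmath,amsfonts,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newproof{pf}{Proof}
\newproof{pfh}{Proof of Theorem~\ref{th:hard}}

\begin{document}

\begin{frontmatter}
\title{Exact convex optimization of the gradostat with nonconcave kinetics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We optimize the steady state biogas production of a gradostat whose kinetics are not concave. Taylor and Rapaport proved that relaxing the growth constraint is exact for concave kinetics that satisfy a derivative condition, which leaves out Monod growth with variable biomass. We remove both hypotheses. We then prove that, when the decisions are the biomass feeds, the relaxation is convex in the logarithms of the substrate concentrations if each tank passes a scalar test. For Monod, Teissier, and Haldane growth, the test is that the dilution rate not exceed the maximum growth rate. For Monod growth we obtain an exact second-order cone program of polynomial size on any network. The test is sharp: admitting any one type of tank that fails it makes the problem NP-hard to approximate.
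\end{abstract}
\end{frontmatter}

\section{Introduction}
A gradostat is a network of stirred tanks that exchange matter by flow and diffusion. Microbes in the tanks consume a substrate and give off biogas. The model describes, among other things, interconnected wastewater treatment plants, whose operator must decide how to distribute a limited supply of biomass.

Such decisions are nonconvex because of the equation for microbial growth. Taylor and Rapaport~\cite{TR} relaxed this equation to an inequality. Their Theorem~1 states that the relaxation is exact if the kinetics, $r(s,x)$, are concave and satisfy $\partial_sr/y\geq\partial_xr$ everywhere, the network is irreducible or fully fed, and the gradient of the objective satisfies a sign condition. As they point out, neither of their two growth laws meets these hypotheses. Contois kinetics violate the derivative condition, and Monod kinetics are not concave. In fact, no kinetics $\mu(s)x$ with nonconstant $\mu$ are concave, because the Hessian has determinant $-\mu'(s)^2$. To obtain a second-order cone program (SOCP) for Monod growth, they either freeze the biomass or use convex envelopes, and both are approximations.

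We give formulations for such kinetics that are both exact and convex, and we determine when this is possible. Our contributions are the following.
\begin{itemize}
\item In Section~\ref{s:relax}, we extend the exactness theorem of~\cite{TR} to all continuous kinetics (Theorem~\ref{th:exact}). This step is short, but it leaves a nonconvex problem.
\item In Section~\ref{s:convex}, we prove our main result. If the biomass feeds are the decisions and each tank satisfies a condition that we call regularity, then the problem is exactly a convex program (Theorem~\ref{th:convex}). A Monod, Teissier, or Haldane tank is regular if and only if its dilution rate is at most its maximum growth rate. For $n$ regular Monod tanks, we give an exact SOCP with $O(n^3\log n)$ three-dimensional cones (Theorem~\ref{th:soc}).
\item In Section~\ref{s:hard}, we prove a converse (Theorem~\ref{th:hard}). Any one nonregular type of tank, together with regular Monod tanks, makes the problem NP-hard to approximate. The same is true if the substrate feeds are the decisions, even with regular tanks.
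\end{itemize}

The closest earlier work is~\cite{TR} and its sequel~\cite{TRD}, which gives exactness conditions for several reactions and for transients. The sequel assumes concave kinetics and treats the biomass in the Monod law as a parameter, as does the more recent~\cite{T25}. Teissier and Haldane growth are listed as future work in~\cite{TR}. General references on the model are~\cite{SW,BD}.

Several of our tools come from elsewhere. The least element argument in Section~\ref{s:relax} is classical~\cite{Tamir}, and monotonicity is used to prove convexity and exactness of control problems in~\cite{RB,SL}. Logarithmic coordinates are the basis of geometric programming~\cite{GP}. Related convexity results hold for positive linear systems with controlled diagonals~\cite{RB,CM,DCJ}, which resemble the low substrate limit of our model, and Mai, La, and Battou~\cite{MLB} use logarithms to relax the steady state of a networked epidemic. The difficulty here is that growth saturates and the biomass is itself a product of the reaction. This is what creates a threshold. Our SOCP combines the representation of geometric means by hyperbolic constraints~\cite{BN} with repeated squaring for shortest paths~\cite{CLRS}. The hardness proof follows the usual pattern for concave minimization~\cite{Sahni}, and its new part is the construction of the gradostats.

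Section~\ref{s:setup} states the problem, and Sections~\ref{s:relax}--\ref{s:hard} prove the results above. Section~\ref{s:ext} treats biomass retention and discrete flows, and Section~\ref{s:ex} works through an example.

\section{Setup}\label{s:setup}
\subsection{Definitions}
We mostly keep the notation of~\cite{TR}. The tanks are indexed by $\mathcal{N}=\{1,\dots,n\}$, and the diagonal matrix $V$ holds their volumes. Tank $i$ contains substrate and biomass at concentrations $S_i$ and $X_i$. Water enters it from outside at rate $Q_i^{\rm in}$, with concentrations $S_i^{\rm in}\geq0$ and $X_i^{\rm in}\geq0$, and leaves the network from it at rate $Q_i^{\rm out}$. Let $C=\mathrm{diag}[Q_i^{\rm in}]$. The flow from $i$ to $j$ is $Q_{ij}$, the diffusion is $d_{ij}=d_{ji}$, and water is conserved at each tank. Set $q_{ii}=0$ and
\[
q_{ij}=Q_{ji}+d_{ij}\quad(j\neq i),\qquad a_i=Q_i^{\rm in}+\sum_jq_{ij},\qquad A=\mathrm{diag}[a_i]-[q_{ij}].
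\]
In~\cite{TR}, $A$ is written $-(M+L)$. It satisfies $A\bm{1}=Q^{\rm in}$ and $A^\top\bm{1}=Q^{\rm out}$.

Paths follow the arcs $j\to i$ with $q_{ij}>0$ and may have length zero. Throughout, the gradostat is outflow connected: each tank has a path to a tank with $Q_k^{\rm out}>0$. Then $A$ is a nonsingular $M$-matrix, so $a_i>0$ and $A^{-1}\geq0$~\cite{BP}. The dilution rate and the mixed inlet concentration of tank $i$ are
\[
D_i=\frac{a_i}{V_{ii}},\qquad v_i(S)=\frac{1}{a_i}\Big(Q_i^{\rm in}S_i^{\rm in}+\sum_jq_{ij}S_j\Big).
\]
The yield is $y>0$. The kinetics, $r_i:\mathbb{R}_+^2\to\mathbb{R}_+$, may differ between tanks. We assume that they are continuous and that nothing grows without substrate, i.e., $r_i(0,x)=0$.

\subsection{Equilibria of the gradostat}
With $T_i=r_i(S_i,X_i)$, the steady state balances are
\begin{equation}\label{bal}
\tfrac1yVT=CS^{\rm in}-AS,\qquad VT=AX-CX^{\rm in}.
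\end{equation}
Define
\begin{equation}\label{z}
z=A^{-1}C\left(S^{\rm in}+X^{\rm in}/y\right),\qquad S^\circ=A^{-1}CS^{\rm in}.
\end{equation}
Then (\ref{bal}) is equivalent to
\begin{equation}\label{elim}
X=y(z-S),\qquad T_i=T_i(S):=yD_i\left(v_i(S)-S_i\right),\quad i\in\mathcal{N}.
\end{equation}
The vector $S^\circ$ is the substrate profile without growth. It satisfies $v_i(S^\circ)=S_i^\circ\leq z_i$ and $0\leq S_i^\circ\leq\max_jS_j^{\rm in}$.

\subsection{Objectives}
Given an objective $\mathcal{F}(T)$, let $\mathcal{G}(S)=\mathcal{F}(T(S))$. If $\mathcal{F}$ is differentiable, then
\[
\nabla\mathcal{G}(S)=-y\,g(T(S)),\qquad g(T)=A^\top V^{-1}\nabla\mathcal{F}(T).
\]
The sign condition of~\cite{TR} is $g\geq0$, so it says that $\mathcal{G}$ is nonincreasing. The main example is total biogas production, $\mathcal{F}(T)=\sum_iV_{ii}T_i$, for which $g=Q^{\rm out}$ and
\begin{equation}\label{biogas}
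\mathcal{G}(S)=y\sum_i\left(Q_i^{\rm in}S_i^{\rm in}-Q_i^{\rm out}S_i\right).
\end{equation}

\subsection{Problem statement}
Let $\Omega\subseteq\mathbb{R}^n_+$ be the set of allowed biomass feeds, $c$ their cost, and $S^{\max}\in(0,\infty]^n$ a vector of effluent limits. We study
\begin{subequations}
\begin{align}
\mathcal{P}:\quad\max\quad&\mathcal{F}(T)-c(X^{\rm in})\\
\textrm{such that}\quad&T_i=r_i(S_i,X_i),\quad i\in\mathcal{N}\label{growth}\\
&(\ref{bal}),\quad 0\leq S\leq S^{\max},\quad X\geq0,\quad X^{\rm in}\in\Omega.
\end{align}
\end{subequations}
Unless stated otherwise, the flows, the diffusions, and $S^{\rm in}$ are given. The setting of Theorem~1 of~\cite{TR} is the case where $\Omega$ is a point and there are no effluent limits.

We call another formulation \emph{exact} if, for each fixed $X^{\rm in}\in\Omega$, it is feasible if and only if $\mathcal{P}$ is, and has the same optimal value. It then has the same optimal feeds as $\mathcal{P}$.

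\section{Relaxation of the growth constraint}\label{s:relax}
The relaxation of~\cite{TR}, denoted $\mathcal{P}_{\rm R}$, replaces (\ref{growth}) by $T_i\leq r_i(S_i,X_i)$. Fix $X^{\rm in}$. By (\ref{elim}), the feasible set of $\mathcal{P}_{\rm R}$ without the effluent limits is the set $\mathcal{S}$ of vectors $0\leq S\leq z$ with
\begin{equation}\label{sub}
yD_i\left(v_i(S)-S_i\right)\leq r_i\left(S_i,y(z_i-S_i)\right),\quad i\in\mathcal{N}.
\end{equation}

\begin{lemma}\label{l:least}
The set $\mathcal{S}$ has a least element, $S^*\leq S^\circ$, with the following properties.
\begin{enumerate}
\item $S_i^*$ is the smallest $s\in[0,z_i]$ with $yD_i(v_i(S^*)-s)\leq r_i(s,y(z_i-s))$.
\item $S^*$ satisfies (\ref{sub}) with equality. In particular, $T(S^*)\geq0$.
\item If $S\in\mathcal{S}$ and $S_i=S_i^*$, then $S_j=S_j^*$ for each $j$ that has a path to $i$.
\end{enumerate}
\end{lemma}
\begin{pf}
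The set $\mathcal{S}$ is compact and contains $S^\circ$. It is closed under componentwise minima because each $v_i$ is nondecreasing. A minimizer of $\bm{1}^\top S$ over $\mathcal{S}$ is therefore a least element.

Lowering $S_i^*$ leaves $v_i$ unchanged and preserves (\ref{sub}) at all other tanks, which gives the first property. If $S_i^*>0$, the first property and continuity give equality at tank $i$. If $S_i^*=0$, the right side of (\ref{sub}) is zero and the left side is nonnegative, so equality again holds.

Finally, if $S_i=S_i^*$, comparing (\ref{sub}) for $S$ with the equality for $S^*$ gives $v_i(S)\leq v_i(S^*)$. Since $S\geq S^*$, we get $S_j=S_j^*$ whenever $q_{ij}>0$. Repeat this backward along the path.\qed
\end{pf}

\begin{theorem}\label{th:exact}
$\mathcal{P}_{\rm R}$ is exact in each of the following cases:
\begin{itemize}
\item $\mathcal{G}$ is nonincreasing on $\mathbb{R}^n_+$; or
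\item $\mathcal{F}$ is concave and differentiable and, for each $T\geq0$, $g(T)\geq0$ and every tank has a path to a tank $k$ with $g_k(T)>0$.
\end{itemize}
In both cases $S^*$ is optimal for each feasible feed. In the second, every optimal solution of $\mathcal{P}_{\rm R}$ has $S=S^*$ and so satisfies (\ref{growth}).
\end{theorem}
\begin{pf}
Fix the feed and let $S$ be feasible for $\mathcal{P}_{\rm R}$. Then $S^*\leq S\leq S^{\max}$, so $S^*$ is feasible for $\mathcal{P}$. In the first case, $\mathcal{G}(S)\leq\mathcal{G}(S^*)$. In the second, concavity gives
\[
\mathcal{G}(S)\leq\mathcal{G}(S^*)-y\,g(T(S^*))^\top(S-S^*).
\]
If $S_j>S_j^*$ for some $j$, follow a path from $j$ to a tank $k$ with $g_k(T(S^*))>0$. By Lemma~\ref{l:least}, $S_k>S_k^*$, and hence $\mathcal{G}(S)<\mathcal{G}(S^*)$.\qed
\end{pf}

The second case contains both alternatives in Theorem~1 of~\cite{TR}, namely an irreducible network with $0\neq g\geq0$, and $g>0$. For total biogas, its path condition is just outflow connectedness. The proof fixes the inputs, so it applies equally when $S^{\rm in}$ and the flows are also decisions. In particular, the steady state Contois SOCP of~\cite{TR} is exact for total biogas whatever the growth parameters.

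\section{Convex representations of $\mathcal{P}_{\rm R}$}\label{s:convex}
From here on,
\[
r_i(s,x)=\mu_i(s)x,\qquad\mu_i(s)=s/w_i(s),
\]
where $w_i$ is positive and twice continuously differentiable on $[0,\infty)$. In this case $\mathcal{P}_{\rm R}$ is generally nonconvex; see Section~\ref{s:ex}. In this section we assume the following.

\begin{assumption}\label{as}
$\mathcal{G}$ is concave and nonincreasing on $\mathbb{R}^n_+$, and $c$ and $\Omega$ are convex. Every tank can be reached from a tank with $Q_j^{\rm in}S_j^{\rm in}>0$.
\end{assumption}

The last condition gives $S^*>0$. Indeed, $S_i^*=0$ forces $v_i(S^*)=0$, so that tank $i$ has no substrate feed and $S_j^*=0$ whenever $q_{ij}>0$, and this propagates upstream. The condition is only a convenience. An unreachable tank has $S_i^\circ=S_i^*=0$, and its substrate variable can be fixed at zero.

\subsection{Regular tanks}
The \emph{type} of a tank is the pair $(\mu,D)$. Its break-even concentration and the elasticity of its growth rate are
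\[
\lambda=\inf\{s>0:\mu(s)\geq D\}\in(0,\infty],\qquad
\varepsilon(s)=\frac{s\mu'(s)}{\mu(s)}=1-\frac{sw'(s)}{w(s)}.
\]

\begin{definition}
A tank is regular if, for all $0<s<\lambda$,
\begin{equation}\label{reg}
\varepsilon'(s)\leq0\qquad\textrm{and}\qquad D\left(1-\varepsilon(s)\right)^2\leq\mu(s).
\end{equation}
\end{definition}

For $v,s>0$, define
\[
f(v,s)=s+\frac{D(v-s)}{\mu(s)},\qquad\psi(p,u)=f(e^p,e^u).
\]
For $S>0$, constraint (\ref{sub}) is the same as $f_i(v_i(S),S_i)\leq z_i$. The right side of this inequality is affine in $X^{\rm in}$, so only the left side needs attention.

\begin{lemma}\label{l:hess}
The Hessian of $\psi$ at $(\log v,\log s)$ is positive semidefinite if and only if
\begin{equation}\label{schur}
\mu(s)-D\left(1-\varepsilon(s)\right)^2-D(v-s)\varepsilon'(s)\geq0.
\end{equation}
Hence, if (\ref{reg}) holds on $(0,\bar s)$, then $\psi$ is convex on $\{u\leq p,\;u\leq\log\bar s\}$.
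\end{lemma}
\begin{pf}
Let $\ell=p-u$ and $W(u)=w(e^u)$. In the coordinates $(\ell,u)$ we have $\psi=e^u+D(e^\ell-1)W$, with Hessian
\[
\begin{bmatrix}De^\ell W&De^\ell W'\\ De^\ell W'&e^u+D(e^\ell-1)W''\end{bmatrix}.
\]
The upper left entry is positive, and its Schur complement is
\[
e^u-D\frac{(W')^2}{W}+D(e^\ell-1)W(\log W)''.
\]
Substitute $e^u=s=\mu w$, $e^\ell=v/s$, $W'/W=1-\varepsilon$, and $(\log W)''=-s\varepsilon'$. The result is $w(s)$ times the left side of (\ref{schur}).\qed
\end{pf}

Let $\bar s_i=\min\{\lambda_i,S_i^\circ\}$, which does not depend on $X^{\rm in}$. With $z$ as in (\ref{z}) and $e^u$ taken componentwise, consider the following problem in $(X^{\rm in},p,u)$:
\begin{subequations}
\begin{align}
\mathcal{P}_{\rm L}:\quad\max\quad&\mathcal{G}(e^u)-c(X^{\rm in})\\
\textrm{such that}\quad&\log v_i(e^u)\leq p_i,\quad i\in\mathcal{N}\label{L1}\\
&u_i\leq p_i,\quad u_i\leq\log\bar s_i,\quad i\in\mathcal{N}\label{L2}\\
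&\psi_i(p_i,u_i)\leq z_i,\quad i\in\mathcal{N}\label{L3}\\
&u\leq\log S^{\max},\quad X^{\rm in}\in\Omega.
\end{align}
\end{subequations}

\begin{theorem}\label{th:convex}
Suppose that Assumption~\ref{as} holds and that every tank is regular. Then $\mathcal{P}_{\rm L}$ is convex and exact. Moreover, each $\log S_i^*$ is a convex function of $X^{\rm in}\in\mathbb{R}^n_+$.
\end{theorem}
\begin{pf}
The objective is concave because $\mathcal{G}$ is concave and nonincreasing and each $e^{u_i}$ is convex. The left side of (\ref{L1}) is a log-sum-exp function and hence convex. By Lemma~\ref{l:hess}, $\psi_i$ is convex on the polyhedron (\ref{L2}). Therefore $\mathcal{P}_{\rm L}$ is convex.

Fix $X^{\rm in}$, let $(p,u)$ satisfy (\ref{L1})--(\ref{L3}), and put $S=e^u$. Since $p_i\geq u_i$, we have $S_i\leq\psi_i(p_i,u_i)\leq z_i$. Since $f_i$ increases in its first argument, $f_i(v_i(S),S_i)\leq\psi_i(p_i,u_i)\leq z_i$. Thus $S\in\mathcal{S}$, and $e^u\geq S^*$.

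Next we show that $u=\log S^*$, $p_i=\log v_i(S^*)$ satisfies (\ref{L1})--(\ref{L3}). Constraints (\ref{L1}) and (\ref{L3}) hold with equality, and $u_i\leq p_i$ because $T(S^*)\geq0$. We know that $S^*\leq S^\circ$, so it remains to show that $S_i^*\leq\lambda_i$. Suppose that $\lambda_i<S_i^*$. We have $\mu_i(\lambda_i)=D_i$ and $v_i(S^*)\leq v_i(S^\circ)\leq z_i$, so
\[
D_i\left(v_i(S^*)-\lambda_i\right)\leq\mu_i(\lambda_i)(z_i-\lambda_i).
\]
This contradicts the first property in Lemma~\ref{l:least}.

Hence $\log S^*$ is the least $u$ allowed by (\ref{L1})--(\ref{L3}). It follows that a feed in $\Omega$ is feasible for $\mathcal{P}_{\rm L}$ if and only if $S^*\leq S^{\max}$, and that its value is then $\mathcal{G}(S^*)-c(X^{\rm in})$. By Theorem~\ref{th:exact}, the same is true of $\mathcal{P}$. Finally, $\log S_i^*$ is obtained by minimizing $u_i$ over $(p,u)$ in a convex set of triples $(X^{\rm in},p,u)$, so it is convex in $X^{\rm in}$.\qed
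\end{pf}

Regularity is checked one tank at a time, before solving anything. The network may contain cycles and diffusion, the growth rates need not be monotone, and there may be several steady states. In the last case $\mathcal{P}$ selects the best one, $S^*$, which need not attract every initial condition. Note also that the proof uses (\ref{reg}) only on $(0,\bar s_i)$.

\subsection{Monod, Teissier, and Haldane growth}
For the usual growth rates, regularity is a single inequality.

\begin{lemma}\label{l:std}
Suppose that $w$ is convex and $\varepsilon$ is nonincreasing. Then $(\mu,D)$ is regular if and only if $D\leq\sup\mu$.
\end{lemma}
\begin{pf}
Let $D\leq\sup\mu$ and $0<s<\lambda$, so that $Dw(s)>s$. Since $\varepsilon(0^+)=1$, we have $w'\geq0$. Suppose that $Dw'(s)>1$, and let $k=\min\{Dw'(s),Dw(s)/s\}>1$. Convexity gives $Dw(s')\geq ks'$ for $s'\geq s$, so $\mu\leq D/k$ on $[s,\infty)$. Also $\max_{[0,s]}\mu<D$. Together these contradict $D\leq\sup\mu$. Thus $0\leq Dw'(s)\leq1$, and
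\[
D(1-\varepsilon)^2=D\mu^2(w')^2\leq\mu^2/D\leq\mu.
\]

Now let $D>\sup\mu$, so that $\lambda=\infty$. A bounded growth rate has $\inf\varepsilon\leq0$, because $\varepsilon\geq\varepsilon_0>0$ would give $\mu(s)\geq\mu(1)s^{\varepsilon_0}$ for $s\geq1$. Hence $\varepsilon(s)<1-(\sup\mu/D)^{1/2}$ for some $s$, and (\ref{reg}) fails there.\qed
\end{pf}

\begin{corollary}\label{c:std}
A tank with one of the growth rates
\[
\frac{\mu^{\max}s}{K+s}\;\textrm{(Monod)},\quad
\mu^{\max}\big(1-e^{-s/K}\big)\;\textrm{(Teissier)},\quad
\frac{\mu^0s}{K+s+s^2/K_I}\;\textrm{(Haldane)}
\]
is regular if and only if $D\leq\sup\mu$. The supremum is $\mu^{\max}$ in the first two cases and $\mu^0/(1+2\sqrt{K/K_I})$ in the third.
\end{corollary}
\begin{pf}
For Monod and Haldane growth, $w$ is a polynomial with positive coefficients. It is convex, and so is $\log w(e^u)$, whose derivative is $1-\varepsilon(e^u)$. For Teissier growth, put $\xi=s/(2K)$. Then $\varepsilon=2\xi/(e^{2\xi}-1)$ is decreasing. Also $w$ is a positive multiple of $\xi+\xi\coth\xi$, which is smooth at zero and has second derivative $2(\xi\coth\xi-1)/\sinh^2\xi\geq0$.\qed
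\end{pf}

The condition used in~\cite{TR} to guarantee a positive equilibrium reads $\mu_i(z_i)>D_i$ once the volumes are accounted for. For these three growth rates, it already implies regularity.

\subsection{SOC representation for Monod growth}
We now eliminate the logarithms when all tanks are Monod. Let $\mathcal{N}_0=\mathcal{N}\cup\{0\}$ and $S_0=1$. Write $v_i(S)=\sum_{j\in\mathcal{N}_0}\pi_{ij}S_j$, where $\pi_{i0}=Q_i^{\rm in}S_i^{\rm in}/a_i$ and $\pi_{ij}=q_{ij}/a_i$. With $\kappa_i=D_i/\mu_i^{\max}$, the constraint $f_i(v_i(S),S_i)\leq z_i$ expands to
\begin{equation}\label{monod}
\kappa_i\sum_{j\in\mathcal{N}_0}\pi_{ij}\Big(K_i\frac{S_j}{S_i}+\frac{S_j}{S_0}\Big)+(1-\kappa_i)\frac{S_i}{S_0}\leq z_i+\kappa_iK_i.
\end{equation}
This is linear in the ratios $S_j/S_i$, with nonnegative coefficients if $\kappa_i\leq1$. We may therefore replace the ratios by upper bounds. Let $\mathcal{K}$ be the set of matrices $t$, indexed by $\mathcal{N}_0$ and with unit diagonal, for which some $S>0$ with $S_0=1$ satisfies $S_j/S_i\leq t_{ij}$ for all $i,j$.

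\begin{lemma}\label{l:cone}
Let $J=\lceil\log_2(n+1)\rceil$. A nonnegative matrix $t$ with unit diagonal is in $\mathcal{K}$ if and only if there are nonnegative matrices $t^{(0)}=t,t^{(1)},\dots,t^{(J)}$ such that
\begin{equation}\label{hyp}
\big(t^{(l+1)}_{ij}\big)^2\leq t^{(l)}_{ik}t^{(l)}_{kj},\qquad t^{(J)}_{ii}\geq1,\qquad i,j,k\in\mathcal{N}_0,\quad 0\leq l<J.
\end{equation}
\end{lemma}
\begin{pf}
If $t\in\mathcal{K}$, take $t^{(l)}_{ij}=(S_j/S_i)^{2^{-l}}$ for $l\geq1$.

Conversely, assume (\ref{hyp}). Define the weight of a walk in the complete directed graph on $\mathcal{N}_0$, with loops, to be the product of the entries of $t$ along it. By induction on $l$, splitting walks at their midpoints, every walk from $i$ to $j$ with $2^l$ steps has weight at least $(t^{(l)}_{ij})^{2^l}$. A simple cycle has at most $n+1$ steps and can be padded to $2^J$ steps with loops, which have weight one. Hence every simple cycle has weight at least one. In particular, all entries of $t$ are positive.

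Let $S_j$ be the least weight of a walk from $0$ to $j$. Deleting a cycle does not increase the weight, so the minimum is attained on a simple path. Thus $S>0$ and $S_0=1$. Appending one step to a minimal walk gives $S_j\leq S_it_{ij}$.\qed
\end{pf}

For $\beta,\gamma\geq0$, the constraint $\alpha^2\leq\beta\gamma$ is the SOC constraint $\|(2\alpha,\beta-\gamma)\|\leq\beta+\gamma$. So $\mathcal{K}$ is represented by $J(n+1)^3$ three-dimensional cones. Consider
\begin{subequations}
\begin{align}
\mathcal{P}_{\rm S}:\quad\max\quad&\mathcal{G}(t_{01},\dots,t_{0n})-c(X^{\rm in})\\
\textrm{such that}\quad&\kappa_i\sum_{j\in\mathcal{N}_0}\pi_{ij}(K_it_{ij}+t_{0j})+(1-\kappa_i)t_{0i}\leq z_i+\kappa_iK_i\label{S1}\\
&t_{0i}\leq z_i,\quad t_{0i}\leq S_i^{\max}\label{S2}\\
&t\in\mathcal{K},\quad X^{\rm in}\in\Omega,
\end{align}
\end{subequations}
where (\ref{S1}) and (\ref{S2}) are imposed for each $i\in\mathcal{N}$.

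\begin{theorem}\label{th:soc}
Suppose that Assumption~\ref{as} holds and that every tank has Monod growth with $D_i\leq\mu_i^{\max}$. Then $\mathcal{P}_{\rm S}$ is exact. If $\mathcal{F}$ and $c$ are linear and $\Omega$ is a polyhedron, it is an SOCP with $O(n^3\log n)$ three-dimensional cones.
\end{theorem}
\begin{pf}
Fix the feed. Let $t$ be feasible, and take $S$ from the definition of $\mathcal{K}$. Then $S_i\leq t_{0i}\leq z_i$, and (\ref{S1}) implies (\ref{monod}) because $\kappa_i\leq1$. Hence $S\in\mathcal{S}$ and $S_i^*\leq t_{0i}\leq S_i^{\max}$, so the objective is at most $\mathcal{G}(S^*)-c(X^{\rm in})$. Conversely, if $S^*\leq S^{\max}$, then $t_{ij}=S_j^*/S_i^*$ with $S_0^*=1$ is feasible and attains this value. Exactness follows from Theorem~\ref{th:exact}, and the size from Lemma~\ref{l:cone}.\qed
\end{pf}

At an optimum of $\mathcal{P}_{\rm S}$, the vector $S$ in this proof is optimal for $\mathcal{P}_{\rm R}$. For total biogas it therefore equals $S^*$, so one shortest path computation recovers the steady state.

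\section{Necessity of regularity}\label{s:hard}
One might hope that other coordinates would handle nonregular tanks. The next theorem shows that no efficient method can, unless $\mathrm{P}=\mathrm{NP}$. In this section the objective is total biogas, $c=0$, there are no effluent limits, and the feeds range over a rational polytope. Each hard family consists of disjoint copies of one fixed gradostat, so the input is just the number of copies and the polytope.

\begin{theorem}\label{th:hard}
Fix a type $(\mu,D)$. In each of the following cases, there is an $\eta>0$ such that approximating the optimal value of $\mathcal{P}$ within a factor $1-\eta$ is NP-hard.
\begin{enumerate}
\item $(\mu,D)$ is not regular, and each tank either has this type or is a regular Monod tank.
\item $D>\sup\mu$, all tanks have growth rate $\mu$, and all dilution rates are at most $D$.
\item $D<\sup\mu$, all tanks have type $(\mu,D)$, $X^{\rm in}=0$, and the decision is $S^{\rm in}$.
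\end{enumerate}
\end{theorem}

The first case is the converse of Theorem~\ref{th:convex}. The second shows that the threshold in Corollary~\ref{c:std} and Theorem~\ref{th:soc} cannot be raised by any amount, even when all tanks share one growth rate as in~\cite{TR}. The third explains why we hold $S^{\rm in}$ fixed.

We need three lemmas. For a given gradostat, let $\theta$ be the vector of variable feed concentrations and $B(\theta)\geq0$ the total biogas at $S^*$. By Theorem~\ref{th:exact}, $\mathcal{P}$ maximizes $B$.

\begin{lemma}\label{l:sat}
Suppose that $B$ is continuous but not concave on an open convex set of feeds. Then, for some $\eta>0$, it is NP-hard to approximate $\mathcal{P}$ within a factor $1-\eta$ on disjoint copies of the gradostat.
\end{lemma}
\begin{pf}
Consider CNF formulas with $m$ variables in which each clause has three distinct variables and each variable occurs in five clauses. By \cite[Proposition~2.1.2]{Feige}, for some $\eta_0>0$ it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\eta_0$ of the $5m/3$ clauses.

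On some segment, $B$ falls below its chord. Passing to a maximal subinterval on which it does so, we obtain a segment $\theta(\xi)$, $0\leq\xi\leq1$, such that
\[
E(\xi)=B(\theta(\xi))+B(\theta(1-\xi))-B_0,\qquad B_0=B(\theta(0))+B(\theta(1)),
\]
is negative on $(0,1)$. Choose $\Delta>0$ with $E\leq-2\Delta$ on $[1/3,2/3]$. By continuity, we can move the endpoints to rational points so that, with $E$ and $B_0$ redefined accordingly, $E\leq\Delta\eta_0/6$ on $[0,1]$ and $E\leq-\Delta$ on $[1/3,2/3]$. We still have $E(0)=E(1)=0$, and $B_0\geq\Delta$ because $B\geq0$.

Given a formula, use two copies of the gradostat for variable $k$, with feeds $\theta(\xi_k)$ and $\theta(1-\xi_k)$, where $0\leq\xi_k\leq1$. Give its two literals the values $\xi_k$ and $1-\xi_k$, and require the values in each clause to sum to at least one. This defines a rational polytope of feeds, which is nonempty because $\xi_k=1/2$ is allowed. The objective is $mB_0+\sum_kE(\xi_k)$. A satisfying assignment gives the value $mB_0$.

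Suppose instead that every assignment violates at least $5\eta_0m/3$ clauses. Round any feasible $\xi$ to a nearest binary vector. In a violated clause all three values are at most $1/2$ and one is at least $1/3$, so the clause has a variable with $\xi_k\in[1/3,2/3]$. There are thus at least $\eta_0m/3$ such variables. The objective is at most $mB_0+m\Delta\eta_0/6-m\Delta\eta_0/3$, which falls short of $mB_0$ by a fixed fraction.\qed
\end{pf}

We will build nonconcave examples from tanks in series. For $0<v\leq z$, let $h(v,z)$ be the smallest $s>0$ with $f(v,s)\leq z$. Since $f(v,0^+)=\infty$ and $f(v,v)=v$, it exists, is at most $v$, and solves $f(v,s)=z$. By Lemma~\ref{l:least}, $S_i^*=h_i(v_i(S^*),z_i)$, which determines $S^*$ tank by tank along a series. We will use the identity
\begin{equation}\label{factor}
f(v,s)-v=(v-s)\left(D/\mu(s)-1\right).
\end{equation}

\begin{lemma}\label{l:local}
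Let $0<s<\lambda$, $v>s$, and $z=f(v,s)$. Suppose that $\mu'\geq0$ on $(0,s]$, or that $v$ is sufficiently close to $s$. Then $z>v$, $\partial_sf(v,s)<0$, $h(v,z)=s$, and $h$ is $C^2$ near $(v,z)$.
\end{lemma}
\begin{pf}
By (\ref{factor}), $z>v$. It suffices to show that $\partial_sf(v,s)<0$ and that $f(v,s')>z$ for $0<s'<s$. The implicit function theorem then gives a locally unique $C^2$ root. It remains the smallest root under small perturbations of $(v,z)$, because $f$ is continuous and tends to infinity as $s'\to0$, locally uniformly in $v$.

If $\mu'\geq0$ on $(0,s]$, both factors in (\ref{factor}) are positive and nonincreasing there, and the first has derivative $-1$. This gives both claims. In the other case, $\partial_sf(s,s)=1-D/\mu(s)<0$. So for some $\delta\in(0,s)$, $\partial_sf(v,s')<0$ whenever $s-\delta\leq s'\leq s\leq v\leq s+\delta$. For $s'\leq s-\delta$,
\[
f(v,s')-v\geq\delta\left(D/\max\nolimits_{[0,s]}\mu-1\right)>0,
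\]
whereas $z-v\to0$ as $v\to s$.\qed
\end{pf}

The next lemma turns a failure of log-convexity into a failure of convexity. It implements Montel's criterion~\cite{Montel}, that a positive function is log-convex if and only if its product with every exponential is convex, by using a long series of tanks as the exponential.

\begin{lemma}\label{l:amp}
Suppose that a series of tanks has a single outlet, whose substrate concentration $\sigma(\theta)>0$ is continuous but not log-convex on an open convex set $U$ of biomass feeds. Then, after rescaling it and appending tanks of any one given type, we obtain a gradostat to which Lemma~\ref{l:sat} applies.
\end{lemma}
\begin{pf}
Let the given type be $(\tilde\mu,\tilde D)$, with $\tilde\mu(s)=s/\tilde w(s)$. Multiply all flows and volumes of the series by one constant so that its outflow is $\delta\in(0,1)$. This changes no dilution rate or concentration. Send the outflow through $N$ tanks of the given type in series, with total flow one. The first of them also receives substrate-free water at rate $1-\delta$, with biomass concentration $yx$, where $x>0$ is a new decision.

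The new tanks have a common value of $z$, which exceeds their inlet concentrations and tends to $x$ as $\delta\to0$. These inlet concentrations are at most $\delta\max_jS_j^{\rm in}$. For small $\delta$, we have $\tilde\mu'>0$ and $\tilde\mu<\tilde D$ on that range. By Lemma~\ref{l:local}, the final concentration, $\sigma_\delta(\theta,x)$, is then continuous on $U\times(0,\infty)$. In each new tank, $f(v,s)=z$ reads $v/s=1+(z-s)/(\tilde D\tilde w(s))$. Therefore
\[
\lim_{\delta\to0}\sigma_\delta(\theta,x)/\delta=\sigma(\theta)(1+\chi x)^{-N}=:H_N(\theta,x),\qquad\chi=\frac{1}{\tilde D\tilde w(0)}.
\]

Since $\log\sigma$ is continuous and not convex, there are $\theta_\pm\in U$ whose midpoint $\theta_0$ satisfies $\sigma(\theta_0)>\sqrt{\sigma(\theta_+)\sigma(\theta_-)}$. Let $\omega=\frac12\log(\sigma(\theta_+)/\sigma(\theta_-))$. For $N>2|\omega|$, define $x_\pm>0$ by $1+\chi x_\pm=2(1\pm\omega/N)$. Their midpoint is $x_0=1/\chi$. We have
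\[
2^NH_N(\theta_0,x_0)=\sigma(\theta_0),\qquad\lim_{N\to\infty}2^NH_N(\theta_\pm,x_\pm)=\sqrt{\sigma(\theta_+)\sigma(\theta_-)}.
\]
So $H_N$ violates midpoint convexity for some $N$, and then so does $\sigma_\delta$ for small $\delta$. By (\ref{biogas}), the biogas is a constant minus $y\sigma_\delta$, which is not concave.\qed
\end{pf}

\begin{pfh}
We take the cases in reverse order.

\emph{Case 3.} For a single tank with $X^{\rm in}=0$, we have $v=z=S^{\rm in}$, and (\ref{factor}) gives $S^*=\min\{S^{\rm in},\lambda\}$, where $\lambda<\infty$. Then $B=yQ^{\rm in}\max\{S^{\rm in}-\lambda,0\}$, and Lemma~\ref{l:sat} applies.

\emph{Case 2.} As in the proof of Lemma~\ref{l:std}, $\lambda=\infty$ and $\inf\varepsilon\leq0$. Choose $s$ with $2D\varepsilon(s)<D-\sup\mu$. Differentiating $\psi=e^u+D(e^{p-u}-1)W(u)$ twice in $u$ gives
\[
\psi_{uu}(\log s,\log s)=w(s)\left(\mu(s)-D+2D\varepsilon(s)\right)<0.
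\]
Fix $v>s$ so close to $s$ that $\psi_{uu}(\log v,\log s)<0$ and Lemma~\ref{l:local} applies. Take a single tank of type $(\mu,D)$ with $S^{\rm in}=v$, so that $z=v+X^{\rm in}/y$. Near $z=f(v,s)$, the function $u=\log h(v,z)$ solves $\psi(\log v,u)=z$, and $d^2u/dz^2=-\psi_{uu}/\psi_u^3<0$. The outlet concentration is therefore not log-convex in $X^{\rm in}$. Apply Lemma~\ref{l:amp} with tanks of type $(\mu,D)$, and then Lemma~\ref{l:sat}.

\emph{Case 1.} We first find a point $(v,s)$ covered by Lemma~\ref{l:local} at which (\ref{schur}) fails. If the second inequality in (\ref{reg}) fails at some $s<\lambda$, take $v$ close to $s$. Otherwise $(1-\varepsilon)^2\leq\mu/D<1$ on $(0,\lambda)$, so $\mu'>0$ there. Then $\varepsilon'(s)>0$ for some $s<\lambda$, and we take $v$ large. Let $\hat z=f(v,s)>v$.

By Lemma~\ref{l:hess}, there is a $\nu\in\mathbb{R}^2$ with $\nu^\top\nabla^2\psi\,\nu<0$ at $(\log v,\log s)$. Let $\gamma=\nabla\psi^\top\nu$ at this point, and let $u(p,z)=\log h(e^p,z)$. Differentiate $\psi(p,u(p,z))=z$ along the line $(p,z)=(\log v+\nu_1\tau,\hat z+\gamma\tau)$. At $\tau=0$, since $\psi_u<0$, we obtain
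\begin{equation}\label{udd}
\dot u=\nu_2,\qquad\ddot u=-\nu^\top\nabla^2\psi\,\nu/\psi_u<0.
\end{equation}

It remains to steer $p$ along an almost straight line using only biomass feeds. Take $N$ Monod tanks in series, with flow $1/2$, in which $\mu^{\max}$, $K$, and the dilution rate all equal $1/\rho$. They are regular. Feed the first with substrate concentration $2v$ and biomass concentration $y(\zeta-2v)$, where $\zeta>2v$, so that $z=\zeta$ in all of them. Let $s_0=2v$, and let $s_k$ be the concentration in the $k$th tank. Equality in (\ref{monod}) gives $1/s_k-1/\zeta=(1+\rho\zeta)(1/s_{k-1}-1/\zeta)$. Hence $s_N=2v/R(\zeta)$, where
\[
R(\zeta)=1+(\zeta-2v)\frac{(1+\rho\zeta)^N-1}{\zeta}.
\]
For fixed $N$ and $\zeta$, as $\rho\to0$,
\[
R=1+O(\rho),\qquad R'=N\rho+O(\rho^2),\qquad R''=N(N-1)\rho^2+O(\rho^3).
\]
Thus $P(\zeta)=\log(s_N/2)$ satisfies $P'\neq0$ for small $\rho$, $P\to\log v$, and
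\[
P''/(P')^2=1-RR''/(R')^2\to1/N.
\]

Send the outflow of this series to a tank of type $(\mu,D)$, which also receives substrate-free water at rate $1/2$. Its inlet concentration is $e^{P(\zeta)}$. Fix $\zeta_0\in(2v,2\hat z)$, let $\zeta(\tau)=\zeta_0+\nu_1\tau/P'(\zeta_0)$, and give the added water the biomass concentration $y\left(2(\hat z+\gamma\tau)-\zeta(\tau)\right)$. Both biomass feeds are affine in $\tau$ and positive at $\tau=0$, and the last tank has $z=\hat z+\gamma\tau$. For small $\rho$, the outlet concentration is $C^2$ on a ball around the feeds at $\tau=0$. Along our line its logarithm is $u(P(\zeta(\tau)),\hat z+\gamma\tau)$, and
\[
\lim_{\rho\to0}\;\frac{d^2}{d\tau^2}\Big|_{\tau=0}u\left(P(\zeta(\tau)),\hat z+\gamma\tau\right)=\ddot u+\frac{\nu_1^2}{N}\,u_p(\log v,\hat z).
\]
By (\ref{udd}), this is negative for large $N$. Fix such an $N$ and then a small $\rho$. The outlet concentration is not log-convex on the ball. Apply Lemma~\ref{l:amp} with regular Monod tanks, and then Lemma~\ref{l:sat}.\qed
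\end{pfh}

\section{Extensions}\label{s:ext}
\subsection{Biomass retention}
Treatment plants often run at high dilution rates and keep their biomass by settling or attachment. Suppose that only a fraction $\alpha_i\in(0,1]$ of the biomass in tank $i$ is transported, so that $VT=A\,\mathrm{diag}[\alpha_i]X-CX^{\rm in}$. The variables $\alpha_iX_i$ obey the original model with growth rates $\mu_i/\alpha_i$. All of our results carry over, and the threshold in Corollary~\ref{c:std} and Theorem~\ref{th:soc} becomes $\alpha_iD_i\leq\sup\mu_i$.

\subsection{Variable flows}
As in~\cite{TR}, let the flows and diffusions be affine functions of a binary vector that is subject to linear constraints, and let $Q^{\rm out}$ be fixed. Then $Q^{\rm in}$ is also affine in this vector.

\begin{corollary}
Suppose that the objective is total biogas minus a linear cost, that $\Omega$ is a polytope, and that every allowed design satisfies the hypotheses of Theorem~\ref{th:soc}. Then the joint choice of design and biomass feed has an exact mixed-integer SOCP formulation.
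\end{corollary}
\begin{pf}
Impose $Az=C(S^{\rm in}+X^{\rm in}/y)$ as a constraint, and multiply (\ref{S1}) by $\mu_i^{\max}V_{ii}$. All coefficients of $\mathcal{P}_{\rm S}$ are then affine in the binary vector. The only new nonlinearities are products of binary variables with entries of $X^{\rm in}$, $z$, and $t$. The disjunctive constraints of~\cite{TR} linearize these exactly if the entries are bounded.

Since $A^{-1}C\bm{1}=\bm{1}$, we have $S_i^*\leq z_i\leq\bar z$, where $\bar z$ is the largest value of $S_j^{\rm in}+X_j^{\rm in}/y$ over $j$ and $\Omega$. By (\ref{monod}), $S_i^*\geq v_i(S^*)\kappa_iK_i/(\bar z+\kappa_iK_i)$. Applying this along a path from a substrate feed bounds $S^*$ away from zero, uniformly over $\Omega$ and the finitely many designs. We can therefore bound $t$ without cutting off the point $t_{ij}=S_j^*/S_i^*$.\qed
\end{pf}

\section{Example}\label{s:ex}
Take two Monod tanks in series with $\mu^{\max}=K=y=1$, $V=\mathrm{diag}[1\;2]$, $Q^{\rm in}=(1,1)$, $Q_{12}=1$, $S^{\rm in}=(1,0)$, and $X^{\rm in}=(x_1,x_2)$. Both dilution rates equal one, so both tanks are regular. The relaxed growth constraints are
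\[
1/S_1\leq1+x_1,\qquad S_1/S_2+S_1\leq3+x_1+x_2.
\]
The points $(x_1,x_2,S_1,S_2)=(0,8,1,1/10)$ and $(3,0,1/4,1/23)$ are steady states. At their midpoint, the left side of the second constraint exceeds $9$ and the right side is $8.5$. So $\mathcal{P}_{\rm R}$ is not convex.

In $\mathcal{P}_{\rm S}$, these constraints become $t_{10}\leq1+x_1$ and $t_{21}+t_{01}\leq3+x_1+x_2$, and the biogas is $1-2t_{02}$. The entries $t_{12}$ and $t_{20}$ can be made arbitrarily large. The only cycles that restrict $t$ are then $t_{01}t_{10}\geq1$ and $t_{02}t_{21}t_{10}\geq1$, both of which are convex constraints. The smallest feasible $t_{02}$ is
\[
\frac{1}{(1+x_1)(3+x_1+x_2)-1},
\]
which is the steady state concentration $S_2^*$.

\section{Conclusions}
The relaxation of the growth constraint is exact without concavity of the kinetics. For the allocation of biomass it is also convex, after a change of variables, whenever the tanks are regular, and for Monod growth it is then an SOCP. No further type of tank can be admitted without making the problem NP-hard.

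Our results concern steady states, and we have not tested the formulations numerically. Since $\mathcal{P}_{\rm L}$ has only $3n$ variables, it may be preferable to $\mathcal{P}_{\rm S}$ on large networks. We do not know whether regular Haldane tanks have an SOC representation, or whether the hardness persists when $\Omega$ is a single budget constraint.

\end{document}
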